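# Error bounds and Borel summation for the $M$-layer loop expansion of bond percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $M$-layer construction expresses corrections to the Bethe approximation as a formal sum over fat diagrams. We control this sum to all orders for bond percolation on the $M$-layer lattice over $\mathbb Z^D$. For every $D\ge2$, every $M$ and every $p$ below the Bethe threshold, successive truncations are alternately upper and lower bounds on the multipoint connectivities, with an explicit error. For $D=2,3$ we prove that the connectivities have a scaling limit as $M\to\infty$ in the critical region of width $M^{-2/(6-D)}$, and that each loop order converges to a sum of cubic Feynman diagrams. For the susceptibilities the resulting series diverge factorially. We prove that they are Borel summable and that, at small coupling, their Borel sums equal the scaling limits. Borel summability also holds for connectivities integrated against Gaussians. Analytic continuation then determines the limits throughout the critical region in a positive ghost field, including at and beyond the Bethe threshold.

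## I. Introduction

An expansion around the Bethe approximation needs a small parameter, and a lattice in finite dimension does not offer one. The $M$-layer construction supplies it. One takes $M$ copies of the lattice and randomly permutes the copies of each edge, so that short loops become rare as $M$ grows. These random covers were used by Vontobel [2], and the large-$M$ asymptotics of their averaged partition function on a finite factor graph was studied by Mori and Tanaka [3].

Altieri, Angelini, Lucibello, Parisi, Ricci-Tersenghi and Rizzo [1] turned the construction into a method for critical phenomena. They write an averaged observable as a sum $\sum_G W(G)A_{lc}(G)$ over fat diagrams, in which each loop costs a factor $1/M$. They argue that the leading divergences at the Bethe critical point obey Feynman rules, and that the series can be resummed. Three points are left open. There is no estimate of the truncation error. The irrelevance of multiply occupied sites is assumed. Finally, nothing shows that a resummation exists, or that it gives back the observable.

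For percolation, Angelini, Palazzi, Rizzo and Tarzia [4] have since recovered the one-loop $\epsilon$-expansion by this method, again formally. On the field-theoretical side, Houghton, Reeve and Wallace [5] argued that the percolation series oscillate at high orders, which suggests Borel summation. Borel summability is a theorem for $\phi^4$ in two and three dimensions [6], but those proofs start from a stable functional integral, which the cubic percolation theory does not provide. The closest rigorous work is that of Lalley and Zheng [7]. For an epidemic on fully connected layers in $D=2,3$, they obtain a superprocess limit on the scale considered here. They do not study the loop series.

In this paper we settle the three points for bond percolation: the first in every dimension $D\ge2$, the other two for $D=2,3$. To our knowledge, this is the first proof that the Feynman series of percolation in these dimensions is Borel summable to the scaling limit of a lattice model. We do not treat other models, nor critical exponents at fixed $M$.

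Section II defines the expansion and states the results. In Sec. III we bound the remainder and derive the Feynman rules. In Sec. IV we compare the cluster with a growth process whose coupling can be made complex. In Sec. V we bound that process at complex couplings and sum the series. Two appendices contain the facts we need about non-backtracking walks and Laplace transforms.

## II. Percolation on the Bethe $M$-layer

### A. The loop expansion

Let $D\ge2$ and $b=2D-1$. The $M$-lattice has vertex set $\mathbb Z^D\times\{1,\dots,M\}$, with an independent uniform perfect matching above each edge of $\mathbb Z^D$. Each edge is open independently with probability $p$. The expectation $\mathbb E$ includes the average over the matchings.

Let $\mathcal C$ be the open cluster of $o=(0,1)$, and let $x(v)\in\mathbb Z^D$ be the projection of a vertex $v$. For $n\ge1$ and a bounded function $f$ on $(\mathbb R^D)^n$, put
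$$\chi(f)=\mathbb E\sum_{v_1,\dots,v_n\in\mathcal C}f\big(x(v_1),\dots,x(v_n)\big).$$
This is the $(n+1)$-point connectivity summed against $f$. The choice $f=1$ gives the susceptibilities $\mathbb E|\mathcal C|^n$.

A *diagram* $G$ is a finite connected graph with marked vertices $v_0,\dots,v_n$, not necessarily distinct, together with a homomorphism $x:G\to\mathbb Z^D$. We require that $x(v_0)=0$ and that the edges at any one vertex have distinct images. Diagrams are counted up to isomorphism. They have no nontrivial automorphisms, since a walk from $v_0$ is determined by its image. We write $L(G)$ for the number of independent cycles.

Let $c_x$ count the vertices of $G$ above $x$, and $k_{xy}$ its edges above $\{x,y\}$. With $(M)_k=M(M-1)\cdots(M-k+1)$, the probability that $G$ embeds in the $M$-lattice with $v_0$ at $o$ is
$$W(G)=\frac1M\,\frac{\prod_x (M)_{c_x}}{\prod_{\{x,y\}}(M)_{k_{xy}}},\tag{1}$$
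and is zero if some $c_x>M$. This is the usual count for random covers [10]: the number of choices of layers, times the probability that the required edges are present.

For a set of edges $F$ in a marked graph, let $I(F)$ be the indicator that $F$ connects all the marks, and define
$$\delta(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}I(F').$$
The line-connected observable of Ref. [1] is $\delta(G)p^{|G|}$, where $|G|$ is the number of edges. The $L$-loop term is therefore
$$\chi_L(f)=\sum_{G:\,L(G)=L}W(G)\,\delta(G)\,p^{|G|}f\big(x(v_1),\dots,x(v_n)\big).$$
Its size is governed by $\tau=1-bp$ and by the bubble
$$B(\tau)=\int_{[-\pi,\pi]^D}\frac{d^Dk}{(\tau+|k|^2)^2}.$$
The bubble is of order $\tau^{D/2-2}$ for $D=2,3$, of order $\log(2/\tau)$ for $D=4$, and bounded for $D\ge5$.

**Theorem 1.** *Let $D\ge2$, $M\ge1$, $0\le p<1/b$, and let $f\ge0$ be bounded. There is $C=C(D,n)$ such that, for every $K\ge0$,*
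$$0\le(-1)^K\Big(\chi(f)-\sum_{L<K}\chi_L(f)\Big)\le(-1)^K\chi_K(f)\le \|f\|_\infty\frac{C^{K+1}K!}{\tau^{2n-1}}\Big(\frac{B(\tau)}{M\tau}\Big)^K.\tag{2}$$

### B. The critical region

Let $D\in\{2,3\}$ and $\alpha=3-D/2$. We introduce a real scale $N$ and let $N,M\to\infty$ with
$$bp=1-\frac\theta N,\qquad \frac{(b-1)^{2+D/2}}{b(b+1)}\,\frac{N^\alpha}{M}\longrightarrow u\in(0,\infty).\tag{3}$$
Put $f_N(x)=f\big(x\sqrt{(b-1)/N}\big)$ and $\omega_n=b^n/[(b+1)(b-1)^{n-1}]$. In a ghost field $h$, the rescaled observable is
$$\Phi_{N,M}(\theta,h;f)=\omega_nN^{1-2n}\,\mathbb E\Big[\mathbf 1_{|\mathcal C|<\infty}\,e^{-h|\mathcal C|/N^2}\sum_{v_1,\dots,v_n\in\mathcal C}f_N\big(x(v_1),\dots,x(v_n)\big)\Big].$$

Let $\mathfrak F_L$ be the set of connected multigraphs with $L$ independent cycles, no self-loops, $n+1$ leaves labeled $0,\dots,n$, and all other vertices of degree three. Such a graph $\Gamma$ has $3L+2n-1$ lines and $2L+n-1$ cubic vertices. Its marks are its leaves. Its symmetry factor $S(\Gamma)$ is the number of automorphisms, acting on vertices and lines, that fix the leaves. With $C_\theta$ the kernel of $(\theta-\Delta)^{-1}$ on $\mathbb R^D$, and $y_0=0$, define
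$$a_L(\theta;f)=\sum_{\Gamma\in\mathfrak F_L}\frac{\delta(\Gamma)}{S(\Gamma)}\int f(y_1,\dots,y_n)\prod_{\text{lines }vw}C_\theta(y_v-y_w)\prod_{v\ne0}d^Dy_v .$$

We call $f$ *admissible* if it extends to an entire function that is bounded on $\{e^{i\vartheta}y: y\in(\mathbb R^D)^n,\ |\vartheta|\le\pi/8\}$. Constants are admissible, and so are Gaussians of any center and width.

**Theorem 2.** *Let $D\in\{2,3\}$, let $f$ be bounded and continuous, and take the limit (3).*

*(a) For all $\theta,u>0$, $\Phi_{N,M}(\theta,0;f)$ converges to a limit $\Phi(\theta,u;f)$. If $f\ge0$, then for every $K\ge0$*
$$0\le(-1)^K\Big(\Phi(\theta,u;f)-\sum_{L<K}a_L(\theta;f)u^L\Big)\le|a_K(\theta;f)|\,u^K.\tag{4}$$
*Moreover $c^{L+1}L!\le(-1)^La_L(1;1)\le C^{L+1}L!$, with $c,C>0$ depending on $D$ and $n$.*

*(b) If $f$ is admissible, $\mathcal B(t)=\sum_La_L(\theta;f)t^L/L!$ converges near $0$ and continues analytically to a sector around the positive axis, with at most exponential growth. There is $u_0>0$, depending only on $D$, such that*
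$$\Phi(\theta,u;f)=\frac1u\int_0^\infty e^{-t/u}\,\mathcal B(t)\,dt\qquad\text{for }0<u<u_0\theta^\alpha.\tag{5}$$

*(c) For every $u>0$, $\Phi_{N,M}(\theta,h;f)$ converges to a holomorphic function of $(\theta,h)$ on a connected open subset of $\mathbb C^2$ containing $\{\theta\in\mathbb R,\,h>0\}$ and $\{\theta>0,\,h=0\}$. At $h=0$, $\theta>0$, its $j$-th derivative in $h$ is $(-(b-1)/b)^j\,\Phi(\theta,u;f\otimes1^{\otimes j})$.*

For admissible $f$ and large $\theta$, all the derivatives in (c) are given by (5). Thus *the Feynman coefficients determine the limit in (c) on its whole domain*, although the individual diagrams are defined only below the Bethe threshold.

### C. Example: the mean cluster size

Take $n=1$ and $f=1$. The set $\mathfrak F_0$ consists of one line. The set $\mathfrak F_1$ consists of the bubble with two legs, for which $\delta=-1$ and $S=2$. For all $\theta,u>0$, Eq. (4) gives
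$$1-\frac{u}{8\pi\theta^2}\le\theta\Phi\le1\quad(D=2),\qquad 1-\frac{u}{16\pi\theta^{3/2}}\le\theta\Phi\le1\quad(D=3).$$
The lower bounds are exact to first order in $u$.

## III. The remainder of the loop expansion

### A. The graph-theoretical inequalities

In reliability theory $\delta$ is called the signed domination, and its sign and deletion–contraction rule are classical [8]. Alternating bounds for finite networks also arise there from free resolutions [9]. We give a direct proof of the form we need.

**Lemma 1.** *Let $H$ be a finite marked multigraph. Then $(-1)^{L(F)}\delta(F)\ge0$ for every edge set $F$, and for every $K\ge0$*
$$(-1)^K\Big(I(H)-\sum_{F\subseteq H:\,L(F)<K}\delta(F)\Big)\ge0 .$$

*Proof.* We have $\delta(F)=0$ if $I(F)=0$, or if some edge of $F$ has no influence on $I$ within $F$. In particular $\delta(F)\ne0$ forces $F$ and the marks to form a connected graph with no self-loop and no unmarked leaf.

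Let $e\notin F$ be an edge that is not a self-loop, and let $j(F)$ be the indicator that $F$ joins its ends. Writing $H/e$ for the contraction,
$$\delta_H(F\cup e)=\delta_{H/e}(F)-\delta_H(F),\qquad L_H(F\cup e)=L_{H/e}(F)=L_H(F)+j(F).\tag{6}$$
The sign follows by induction on the number of edges. If $j(F)=1$, both terms have the required sign. If $j(F)=0$ and $I(F)=0$, the second term vanishes. If $j(F)=0$ and $I(F)=1$, then $e$ is a bridge on no path between marks, so $\delta_H(F\cup e)=0$.

Now put $\Delta_H(y)=\sum_F\delta_H(F)y^{L(F)}$. By (6),
$$\Delta_H(y)=\Delta_{H/e}(y)+(1-y)\sum_{F\not\ni e,\ j(F)=1}\delta_H(F)\,y^{L(F)}.$$
Contract edges until only self-loops remain. At that point the polynomial is the constant $I(H)$. Hence
$$\Delta_H(y)=I(H)+(1-y)\sum_{k\ge0}\rho_k(-y)^k,\qquad\rho_k\ge0 .$$
For $K\ge1$, divide by $1-y$ and take the coefficient of $y^{K-1}$. The case $K=0$ is trivial. ∎

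For $p<1/b$ the cluster is dominated by a subcritical branching process, so its size has all moments. Apply Lemma 1 to the open cluster with marks $o,v_1,\dots,v_n$, multiply by $f$, sum over the marks and average. Terms with the same $L$ have the same sign, so the sums may be exchanged. This gives the first inequality of (2). The same inequality at order $K+1$ gives the second. It remains to bound $\chi_L$, which will also show that it is finite.

### B. The weights on the $M$-lattice

**Lemma 2.** *For every diagram with $L$ loops and every $M\ge1$,*
$$M^LW(G)\le e^{L+n},\qquad |M^LW(G)-1|\le \frac{C(D,L,n)}{M}\sum_xc_x^2 .$$

*Proof.* Both bounds are clear if some $c_x>M$. Otherwise let $\psi(k)=-\log[(M)_k/M^k]$. This function is convex, $\psi(0)=0$, and for $0\le k\le M$
$$0\le\psi(k)\le-M\int_0^{k/M}\log(1-s)\,ds\le k^2/M\le k .$$
By (1), $\log(M^LW)=\sum\psi(k_{xy})-\sum\psi(c_x)$. Convexity gives $\psi(k_{xy})\le k_{xy}\psi(c_x)/c_x$, and likewise at $y$. Averaging these two bounds,
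$$\log(M^LW)\le\sum_{v\in G}\Big(\frac{\deg v}2-1\Big)\frac{\psi(c_{x(v)})}{c_{x(v)}}\le\sum_{v\in G}\Big(\frac{\deg v}2-1\Big)_+ .$$
If all leaves are marked, the last sum is at most $L-1+(n+1)/2$. Removing an unmarked leaf cannot decrease the embedding probability $W$, so the first bound holds in general.

Since $k_{xy}\le\min(c_x,c_y)$, we also have $|\log(M^LW)|\le D\sum_xc_x^2/M$. Together with the first bound, this gives the second. ∎

### C. The sum over fat diagrams

Let $\delta(G)\ne0$. Move each mark to the end of a new pendant edge, suppress the vertices of degree two, and split vertices of degree above three into cubic trees. No self-loop appears, since it would come from a cycle of $G$ with no influence on $I$.

Thus $G$ is obtained from some $\Gamma\in\mathfrak F_L$ by replacing the lines with non-backtracking walks, a walk of length zero meaning contraction. By (6), subdividing an edge does not change $\delta$, so $|\delta(G)|\le2^{3L+2n-1}$.

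Cutting the $L$ lines outside a spanning tree of $\Gamma$ leaves a binary tree. There are exponentially many such trees with marks, and at most $2^LL!$ ways to pair the cut ends. Hence $|\mathfrak F_L|\le C^{L+1}L!$.

Nash-Williams' theorem [11] says that a multigraph without self-loops is a union of two forests if every set of $s\ge2$ vertices spans at most $2(s-1)$ edges. This holds for $\Gamma$: for $s\ge3$ because the degrees are at most three, and for $s=2$ because a triple line would be a whole component. So $\Gamma$ has two spanning trees whose complements $E_1,E_2$ are disjoint.

Assign summable functions $\phi_l$ to the lines and external momenta to the leaves. The sum over the positions of the vertices equals an integral of $\prod_l\hat\phi_l$ over $L$ loop momenta. The momenta on either $E_1$ or $E_2$ may serve as integration variables. With normalized measure on the torus, Cauchy–Schwarz gives
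$$\int\prod_l|\hat\phi_l|\le\prod_{l\in E_1\cup E_2}\|\hat\phi_l\|_2\prod_{l\notin E_1\cup E_2}\|\hat\phi_l\|_\infty.\tag{7}$$

Let $\phi(x)$ be the sum of $p^{\text{length}}$ over all non-backtracking walks from $0$ to $x$, including length zero. By Appendix A, $|\hat\phi(k)|\le C/(\tau+|k|^2)$. With $\phi$ on every line, (7) is at most $C^{L+1}B(\tau)^L\tau^{-(L+2n-1)}$. Lemma 2 and the bounds on $|\delta|$ and $|\mathfrak F_L|$ complete the proof of Theorem 1. ∎

### D. Critical behavior of the diagrams

From now on $D\in\{2,3\}$.

**Proposition 3.** *In the limit (3), for $\theta>0$ and bounded continuous $f$,*
$$\omega_nN^{1-2n}\chi_L(f_N)\longrightarrow u^La_L(\theta;f).$$

*Proof.* Inequality (7) also holds on $\mathbb R^D$. Applied to the increasing approximations $\int_\epsilon^\infty e^{t(\Delta-\theta)}dt$ of $C_\theta$, it shows that $a_L(\theta;1)$ is finite and justifies the momentum representation. Up to the sign $(-1)^L$, both sides are therefore integrals of $f$ against finite positive measures. By Lévy's continuity theorem we may take $f$ to be a plane wave.

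The bound of Sec. III C is now $O(N^{2n-1})$. If one line has length zero, its $\hat\phi$ is replaced by $1$. This gains a factor $O(\tau+B^{-1/2})=o(1)$ in (7), so such diagrams are negligible.

Next consider multiple occupancy. The sum $\sum_xc_x^2$ is at most a constant times the sum, over the lines, of the number of pairs of times at which the walk on that line occupies the same site. Inserting this number on one line replaces $\phi$ by at most $2\phi(0)\,\phi*\phi$. Since $\phi(0)=O(\log N)$, Lemma 2 and (7) show that replacing $W$ by $M^{-L}$ costs
$$O\big(N^{2n-1}\cdot N\log N/M\big)=o(N^{2n-1}).$$

The remaining diagrams are subdivisions of graphs $\Gamma\in\mathfrak F_L$. Each arises from exactly $S(\Gamma)$ assignments of walks to the lines, because diagrams have no automorphisms. There are $b+1$ choices of direction at a leaf and $(b+1)b(b-1)$ at a cubic vertex. By (A2), a line with prescribed end directions and momentum $q\sqrt{(b-1)/N}$ contributes
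$$\frac{N}{b(b+1)}\,\frac{1+o(1)}{\theta+|q|^2},$$
uniformly for bounded $q$. By (7), the region where some line has $|q|>R$ contributes at most $\epsilon(R)N^{2n-1}$, with $\epsilon(R)\to0$ as $R\to\infty$. Each loop brings a factor $M^{-1}((b-1)/N)^{D/2}$. The product of all these constants is $(1+o(1))\,\omega_n^{-1}N^{2n-1}u^L$. ∎

Theorem 1 now gives $|a_L(1;1)|\le C^{L+1}L!$. A change of variables gives, for $z>0$,
$$a_L\big(z\theta;f(\sqrt z\,\cdot)\big)=z^{1-2n-\alpha L}a_L(\theta;f).\tag{8}$$

For the lower bound on $|a_L(1;1)|$, take a path from leaf $0$ to leaf $1$ through vertices $w_1,\dots,w_{2L+n-1}$. Attach the other leaves to the last $n-1$ of these vertices, and join $w_i$ to $w_{L+\pi(i)}$ for a permutation $\pi$ of $\{1,\dots,L\}$.

By (6) and the sign rule, deleting a chord cannot increase $|\delta|$, so $|\delta|\ge1$. Each graph arises from at most $C^{L+1}$ permutations, since it has at most that many paths from leaf $0$ to leaf $1$. It also has at most $C^{L+1}$ automorphisms. Restricting all vertices to the unit ball bounds its integral below by $c^{L+1}$. All terms of $a_L$ have the same sign, so $(-1)^La_L(1;1)\ge c^{L+1}L!$.

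## IV. The exploration of the cluster

Borel summation requires complex values of the coupling, whereas $M$ is an integer. We therefore compare the cluster with a process in which the coupling is a free parameter. A likelihood comparison with a branching random walk is also the basis of Ref. [7]. We set
$$\ell=N^{2-D/2},\qquad J=\lfloor \ell\sqrt N\rfloor ,$$
so that $N\ell=N^\alpha$ is of order $M$.

### A. Histories

Put the $2D$ half-edges at $o$ in a first-in, first-out queue. At step $t$, remove the first half-edge and *try* it. Its type $e_t$ is the directed edge of $\mathbb Z^D$ below it. Set $\xi_t=1$ if it is open and leads to an undiscovered vertex. In that case the vertex is discovered, and its other $b$ half-edges join the queue in a fixed order. Otherwise set $\xi_t=0$.

The queue empties at time $t_*=b|\mathcal C|+1$. The word $\xi$, which we call the *history*, determines all the types and the projections of all discovered vertices. Hence the sum of $f_N$ over $\mathcal C^n$ is a function $F(\xi)$, with $|F|\le\|f\|_\infty t_*^n$.

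We consider general laws on histories, specified by the conditional probabilities $r_t$ of $\xi_t=1$ given the earlier letters. A law is *$\tau$-subcritical* if $r_t\le(1-\tau)/b$. Percolation satisfies $r_t\le p$.

**Lemma 4.** *There are $c_1,C>0$, depending only on $D$, such that for small $\tau>0$:*

- *if $r_t\le(1-\tau)/b$, then $\mathbb Ee^{c_1\tau^2t_*}\le1+C\tau$, and so $\mathbb Et_*^k\le C_k\tau^{1-2k}$ for $k\ge1$;*
- *if $r_t\le(1+\tau)/b$, then $\mathbb E[1-e^{-\tau^2t_*}]\le C\tau$.*

*Proof.* By coupling we may assume equality in the bound on $r_t$. The queue length $Q_t$ is then a random walk started at $2D$. Its steps have cumulant generating function
$$\psi(s)=\mp\tau s+(b-1)s^2/2+O(\tau s^2+|s|^3).$$
Apply optional stopping to $e^{sQ_t-t\psi(s)}$. In the first case take $s=\tau/(b-1)$ and use Fatou's lemma. In the second take $s=-3\tau$, for which $\psi(s)\ge\tau^2$ and the stopped martingale is bounded. ∎

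For each type $e$, let $T_e(t)$ count the trials up to time $t$, $X_e(t)$ the successes, and $A_e(t)$ the half-edges then in the queue. Define the martingales
$$m_e(t)=\sum_{s\le t,\ e_s=e}(\xi_s-r_s).$$
Quantities without a time argument are evaluated at $t_*$.

Let $P(e',e)=1/b$ if $e'$ continues $e$ without backtracking, and $0$ otherwise. This matrix is doubly stochastic. If $\iota$ is the indicator of the edges leaving $0$, then
$$T(t)+A(t)=\iota+bPX(t).\tag{9}$$

For $0<\tau\le1/2$ put
$$\mathcal G=(1-(1-\tau)P)^{-1},\qquad Z=\mathcal G(\iota+bPm).$$
Since $\iota\le T$ and $\mathcal GP\le2\mathcal G$, Burkholder's inequality gives, for $k\ge2$,
$$\mathbb E|Z_e|^k\le C_k\,\mathbb E\Big(\sum_{e'}\mathcal G(e,e')^2\,T_{e'}\Big)^{k/2}.$$
By Appendix A and Parseval's identity, the kernel $\mathcal G(e,e')^2$ has row and column sums at most $CB(\tau)$. Thus, under *any* law for which $t_*$ has all moments,
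$$\mathbb E\|Z\|_k^k\le C_k\,B(\tau)^{k/2}\,\mathbb E\|T\|_{k/2}^{k/2}.\tag{10}$$

In the rest of this section the law is $\tau$-subcritical, with $\tau=\theta/N$ and $\theta>0$. Constants may depend on the fixed scaling parameters. Put $p=(1-\tau)/b$ and
$$\Lambda_e(t)=\sum_{s\le t,\ e_s=e}(p-r_s)\ge0 .$$
Then $X(t)=pT(t)+m(t)-\Lambda(t)$. Equation (9) and its sum over $e$ become
$$T(t)=\mathcal G\big(\iota+bPm(t)-A(t)-bP\Lambda(t)\big),\tag{11}$$
$$\tau t+\|A(t)\|_1+b\|\Lambda(t)\|_1=2D+b\sum_em_e(t).\tag{12}$$

In particular $0\le T\le Z$. Starting from $\mathbb Et_*\le CN$ and $B(\tau)\le C\ell$, we apply (10) with $k=2,4,8$ and interpolate:
$$\mathbb E\|T\|_k^k\le CN\ell^{k-1}\qquad(1\le k\le8).\tag{13}$$
Let $\mathcal W_N$ be the finite set of histories with $t_*\le N^3$ and $\max_eT_e\le J$. Markov's inequality with $k=1$ and $k=8$ gives
$$\mathbb P(\mathcal W_N^c)=O(N^{-2}).\tag{14}$$

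### B. Local equilibrium

We next show that nearby types are tried almost equally often at all times. Write $e'\approx e$ if the tails of $e$ and $e'$ are within distance two. Let $T^j_e$ count the trials of type $e$ in generation $j$ of the exploration, and put
$$Y_e=\max_{e'\approx e}\max_t|bX_{e'}(t)-T_e(t)|+\max_{e'\approx e}\max_jT^j_{e'} .$$

**Lemma 5.** *We have $\mathbb E\|Y\|_2^2=o(N\ell)$.*

*Proof.* By (12), at every stopping time $t\le t_*$,
$$\mathbb E\big(\|A(t)\|_1+\|\Lambda(t)\|_1\big)^2\le CN.\tag{15}$$
We have $bX-T=-\tau T+bm-b\Lambda$ at all times. Doob's inequality, (13) and (15) give
$$\mathbb E\sum_e\max_t|bX_e(t)-T_e(t)|^2\le CN .$$
We may therefore replace $bX_{e'}$ by $T_{e'}$ in the definition of $Y$.

The leading term in (A2) does not depend on the directions. Hence, for $e'\approx e$ in a fixed relative position, the kernel $\mathcal G(e',\cdot)-\mathcal G(e,\cdot)$ has Fourier transform $O((\tau+|k|^2)^{-1/2})$, and squared $\ell^2$ norm $O(\log N)$. Use this in (11), with martingale orthogonality for $m$ and (15) for the other terms. At every stopping time $t\le t_*$,
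$$\mathbb E\sum_e\sum_{e'\approx e}|T_{e'}(t)-T_e(t)|^2\le CN\log N.\tag{16}$$

To pass to all times, write $T^I=\sum_{j\in I}T^j$ and $\lambda=1-\tau$. If $m^j$ is the increment of $m$ during generation $j$, then $T^{j+1}\le\lambda PT^j+bPm^j$. In particular $\mathbb E\|T^j\|_1\le2D\lambda^j$. Iterating, and using orthogonality and (A3),
$$\mathbb E\|T^I\|_2^2\le C\sum_{i\ge0}\lambda^i\Big(\sum_{j\ge0:\ i+j\in I}\lambda^j(1+j)^{-D/4}\Big)^2 .$$

Fix $\epsilon\in(0,1)$. Divide the generations into $\lceil\epsilon^{-2}\rceil$ consecutive blocks of length $\lceil\epsilon N\rceil$, followed by one infinite block. For a finite block the inner sum is at most $C(\epsilon N)^{1-D/4}$, and these inner sums add up to at most $CN^{1-D/4}$. For the infinite block we use $\lambda^{j/4}\le\lambda^{(N/\epsilon-i)/4}$. Altogether,
$$\sum_I\mathbb E\|T^I\|_2^2\le C\big(\epsilon^{1/4}+e^{-\theta/(2\epsilon)}\big)N\ell .$$

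During block $I$, the count $T_e(t)$ increases by $T_e^I$, and $T^j_e\le T^I_e$ for $j\in I$. Applying (16) at the start of each block,
$$\mathbb E\|Y\|_2^2\le C\epsilon^{-2}N\log N+C\big(\epsilon^{1/4}+e^{-\theta/(2\epsilon)}\big)N\ell .$$
Divide by $N\ell$, let $N\to\infty$, and then let $\epsilon\to0$. ∎

### C. A process with a free coupling

For complex $\theta$ and $g$ define
$$q_j=\frac{1-\mu_j}b,\qquad \mu_j=\frac\theta N+\frac{g}{N\ell}\Big(\min(j,J)-\frac12\Big).$$
Give the $j$-th trial of each type the weight $q_j$ if it succeeds and $1-q_j$ if it fails. Let $w(\xi)$ be the product of these weights, and set
$$\Psi_N(\theta,g;f)=\omega_nN^{1-2n}\sum_{\xi\in\mathcal W_N}w(\xi)F(\xi).$$
This is a polynomial in $\theta$ and $g$. For $\theta,g>0$ and large $N$, the weights $w$ form a $\tau$-subcritical law.

**Proposition 6.** *Let $\theta>0$ and $g=(b+1)(b-1)^{-1-D/2}\,u$. In the limit (3),*
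$$\Phi_{N,M}(\theta,0;f)-\Psi_N(\theta,g;f)\longrightarrow0 .$$

*Proof.* We first estimate $r_t$ for percolation. Condition on the past history and on the layers of the discovered vertices. Let the current half-edge $\mathsf h$ have type $e=(x,y)$. Let $c_x,c_y$ count the discovered vertices above $x,y$, and let $k$ count the successful trials above $\{x,y\}$. Put $\bar c=c_x+c_y$ and suppose that $\bar c\le M/2$.

The remaining $M-k$ half-edges on each side are matched with probability proportional to a product of pair weights. A pair has weight $1-p$ if one member was tried before the vertex of the other was discovered, since that edge must be closed. Every other pair has weight $1$. Exchanging the partners in two pairs changes the product by a bounded factor. Hence a given pair has probability $O(1/M)$, and two given disjoint pairs have joint probability $O(1/M^2)$.

Call a half-edge *fresh* if its vertex is undiscovered. Each fresh $\mathsf f$ above $y$ is matched to $\mathsf h$ with the same probability $\pi_0$, and $r_t=p(M-c_y)\pi_0$.

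For a non-fresh candidate $\mathsf h'$, consider the bijection of matchings
$$\{\mathsf h\mathsf h',\ \mathsf h''\mathsf f\}\longleftrightarrow\{\mathsf h\mathsf f,\ \mathsf h''\mathsf h'\}.$$
If $\mathsf h''$ is fresh, it preserves the weight, unless $\mathsf h'$ was tried while $\mathsf h$ was in the queue. There are at most $2Y_e$ such exceptional $\mathsf h'$, since they belong to two consecutive generations. Every other $\mathsf h'$ is therefore matched to $\mathsf h$ with probability $\pi_0+O(\bar c/M^2)$. Summing over all partners determines $\pi_0$, and gives
$$r_t=p\Big(1-\frac{c_y-k}M\Big)+O\Big(\frac{Y_e}M+\frac{\bar c^{\,2}}{M^2}\Big).$$
This estimate is trivially true when $\bar c>M/2$.

Let $\bar e$ be the reverse of $e$. At time $t-1$, using $Y_e\ge1$,
$$c_y-k=\mathbf 1_{y=0}+\sum_{e'\text{ into }y}X_{e'}-X_e-X_{\bar e}=\frac{b-1}b\,T_e(t-1)+O(Y_e).$$
Our choice of $g$ means that $(b-1)/(bM)=(1+o(1))\,g/(N\ell)$. Put $\bar T_e=\sum_{e'\approx e}T_{e'}$, so that $\bar c$ and $Y_e$ are at most $C\bar T_e$. Then
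$$|r_t-q_{T_e(t)}|\le\frac CM\Big(Y_e+o(1)\bar T_e+\frac{\bar T_e^2}J\Big).$$

The $q_j$ stay away from $0$ and $1$. By the chain rule, the relative entropy of the percolation law $\mathbb P$ with respect to $w$ is at most
$$C\,\mathbb E\sum_t\big(r_t-q_{T_{e_t}(t)}\big)^2\le\frac C{M^2}\,\mathbb E\sum_e\Big(\bar T_e^2Y_e+o(1)\bar T_e^3+\frac{\bar T_e^5}{J^2}\Big)=o\Big(\frac{N\ell^2}{M^2}\Big)=o\Big(\frac1N\Big).$$
Here we used Cauchy–Schwarz, (13) and Lemma 5.

Relative entropy dominates $\sum_\xi(\sqrt{\mathbb P(\xi)}-\sqrt{w(\xi)})^2$. Cauchy–Schwarz and Lemma 4 therefore give
$$\sum_\xi t_*^n\,|\mathbb P(\xi)-w(\xi)|\le o(N^{-1/2})\cdot O(N^{2n-1/2})=o(N^{2n-1}).$$
By (14) and Cauchy–Schwarz, the histories outside $\mathcal W_N$ also contribute $o(N^{2n-1})$. ∎

## V. The resummation of the critical series

### A. Complex couplings

Let $\vartheta_0=\arctan(3/4)$, and note that $\pi/5<\vartheta_0<\pi/4$. Define
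$$\Omega=\{(\theta,g):\ |\arg\theta|<\vartheta_0,\ |\arg g|<\vartheta_0,\ 0<|g|<c_0|\theta|^\alpha\}.$$

**Proposition 7.** *There are $c_0=c_0(D)>0$ and $C=C(D,n)$ such that, on each compact subset of $\Omega$ and for all large $N$,*
$$|\Psi_N(\theta,g;f)|\le C\|f\|_\infty|\theta|^{1-2n}.$$

Taking absolute values of the weights produces a factor that grows exponentially in $\sum_eT_e^3$. We show that the entropy cost of a large $T$ outweighs this factor. The variational strategy is borrowed from Barashkov and Gubinelli [12], and the subtraction of the linear solution $Z$ from Da Prato and Debussche [13].

*Proof.* Constants depend only on $D$ and $n$, and $o(1)$ is uniform on the compact set. Put
$$\sigma^2=b-1,\qquad\tau=\frac{\operatorname{Re}\theta}N,\qquad\gamma=\frac{\operatorname{Re}g}{2N\ell},\qquad\kappa_e=\tau+\gamma T_e,\qquad\mathcal E=\sum_e\kappa_e^2T_e .$$
Both $\gamma J$ and $\max_j|\mu_j|$ are $O(N^{-1/2})$.

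*Step 1: absolute values.* Let $\rho_j=|q_j|+|1-q_j|$ and $\tilde q_j=|q_j|/\rho_j$. Let $\tilde w$ be the law with success probabilities $\tilde q_j$. Since $|\operatorname{Im}\mu_j|\le\frac34\operatorname{Re}\mu_j$, Taylor expansion gives
$$\log\rho_j\le\Big(\frac9{16}+o(1)\Big)\frac{(\operatorname{Re}\mu_j)^2}{2\sigma^2},\qquad 1-b\tilde q_j=(1+o(1))\operatorname{Re}\mu_j .$$
In particular $\tilde w$ is $\tau/2$-subcritical.

For $j\le J$ we have $\operatorname{Re}\mu_j=\tau+\gamma(2j-1)$. On $\mathcal W_N$ it follows that $\sum_{j\le T_e}(\operatorname{Re}\mu_j)^2\le\frac43\kappa_e^2T_e$, and hence
$$|w|\le\tilde w\,\exp\Big[\Big(\frac38+o(1)\Big)\frac{\mathcal E}{\sigma^2}\Big],\qquad V_e:=\sum_{j\le T_e}(1-b\tilde q_j)=(1+o(1))\,\kappa_eT_e.\tag{17}$$

It suffices to prove that
$$\log\sum_{\xi\in\mathcal W_N}\tilde w\,e^{2\mathcal E/(5\sigma^2)}\le C\tau.\tag{18}$$
Indeed, $\tau^2t_*\le\mathcal E$ and $3/8<2/5$, so (17) gives
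$$(\tau^2t_*)^n|w|\le C\tilde w\,\big(e^{2\mathcal E/(5\sigma^2)}-1\big).$$
By (18) and (14), the right side has sum at most $C\tau$ over $\mathcal W_N$. This is the required bound.

*Step 2: the tilted law.* Let $\mathbb Q$ be the probability on $\mathcal W_N$ proportional to the summand in (18). From now on $\mathbb E$, $r_t$, $m$ and $Z$ refer to $\mathbb Q$. The left side of (18) equals
$$\frac2{5\sigma^2}\,\mathbb E\,\mathcal E-H,$$
where $H$ is the relative entropy of $\mathbb Q$ with respect to $\tilde w$.

By the chain rule, $H=\mathbb E\sum_eH_e$. Here $H_e$ is the sum, over trials of type $e$, of the relative entropy of Bernoulli$(r_t)$ with respect to Bernoulli$(\tilde q_{T_e(t)})$. Put
$$U_e=b\sum_{t:\,e_t=e}\big(r_t-\tilde q_{T_e(t)}\big).$$
Pinsker's inequality gives the first of the following bounds:
$$U_e^2\le CJH_e,\qquad sU_e\le\sigma^2H_e+\big(\tfrac12+o(1)\big)s^2T_e\quad(0\le s\le\tau+\gamma J).\tag{19}$$
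For the second, bound the entropy of each trial below by
$$ab(r_t-\tilde q)-\log\mathbb E_{\tilde q}\,e^{ab(\xi-\tilde q)},\qquad a=s/\sigma^2,$$
and use $b^2\tilde q(1-\tilde q)=\sigma^2+o(1)$. Both bounds hold for each history and all such $s$. We may therefore let $s$ depend on the entire history.

*Step 3: an energy inequality.* At time $t_*$, Eq. (9) reads
$$T=\iota+P(T-V+U+bm).$$
Summing over $e$ and averaging gives
$$\mathbb E\sum_eV_e=\mathbb E\sum_eU_e+2D.\tag{20}$$
Subtracting instead the equation for $Z$, we find that $v=T-Z$ satisfies
$$v=P(v+R),\qquad R=U-V+\tau Z .$$

Write $\bar y=\min(\max(y,0),J)$ and $\Theta(y)=\int_0^y\bar y'\,dy'$. The function $\Theta$ is convex with 1-Lipschitz derivative, and $v,R$ are summable. Since $P$ is doubly stochastic,
$$\sum_e\Theta(v_e)\le\sum_e\Theta(v_e+R_e)\le\sum_e\Big(\Theta(v_e)+\bar v_eR_e+\tfrac12R_e^2\Big).$$
Cancel $\sum_e\Theta(v_e)$, multiply by $\gamma$, average, and add $\tau$ times (20). With $s_e=\tau+\gamma\bar v_e$ we obtain
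$$\mathbb E\sum_es_eV_e\le\mathbb E\sum_es_eU_e+2D\tau+\mathbb E\sum_e\Big(\gamma\tau\,\bar v_eZ_e+\frac\gamma2R_e^2\Big).\tag{21}$$

Because $0\le T_e\le J$, we have $|\bar v_e-T_e|\le|Z_e|$. Thus $|s_e-\kappa_e|\le\gamma|Z_e|$, and (17) gives
$$s_eV_e-\big(\tfrac12+o(1)\big)s_e^2T_e\ge\big(\tfrac12-o(1)\big)\kappa_e^2T_e-C\gamma^2T_eZ_e^2 .$$
Since $\gamma J=o(1)$, Eqs. (17) and (19) also give
$$\gamma R_e^2\le o(1)\big(H_e+\kappa_e^2T_e\big)+C\gamma\tau Z_e^2 .$$
Insert these estimates and (19) into (21):
$$(\sigma^2+o(1))H\ge\big(\tfrac12-o(1)\big)\mathbb E\,\mathcal E-2D\tau-C\,\mathbb E\sum_e\big(\gamma^2T_eZ_e^2+\gamma\tau T_e|Z_e|+\gamma\tau Z_e^2\big).\tag{22}$$

*Step 4: the fluctuations.* Recall that $\mathcal E=\sum_e(\tau^2T_e+2\gamma\tau T_e^2+\gamma^2T_e^3)$. By Young's inequality, the last term subtracted in (22) is at most
$$\tfrac1{20}\,\mathbb E\,\mathcal E+C\,\mathbb E\big(\gamma\tau\|Z\|_2^2+\gamma^2\|Z\|_3^3\big).$$
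Let $\eta=\gamma B(\tau)/\tau$, so that $\eta\le C|g||\theta|^{-\alpha}\le Cc_0$. By (10), applied under $\mathbb Q$,
$$\gamma\tau\,\mathbb E\|Z\|_2^2\le C\eta\,\mathbb E\sum_e\tau^2T_e\le C\eta\,\mathbb E\,\mathcal E,$$
$$\gamma^2\,\mathbb E\|Z\|_3^3\le C\eta^{3/2}\,\mathbb E\sum_e\tau^{3/2}(\gamma T_e)^{1/2}T_e\le C\eta^{3/2}\,\mathbb E\,\mathcal E .$$
Choose $c_0$ so that these two terms contribute at most $\frac1{40}\mathbb E\,\mathcal E$ to (22). Since $\frac12-\frac1{20}-\frac1{40}>\frac25$, we get $H\ge\frac2{5\sigma^2}\mathbb E\,\mathcal E-C\tau$ for large $N$. This is (18). ∎

### B. The Borel sum

By Proposition 7 and Montel's theorem, every sequence $N\to\infty$ has a subsequence along which $\Psi_N$ converges to a holomorphic function $\Psi$ on $\Omega$.

At a real point $(\theta,g)\in\Omega$, choose integers $M$ satisfying (3), with $u$ related to $g$ as in Proposition 6. Theorem 1 and Propositions 3 and 6 then give, for every $K$,
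$$\Big|\Psi(\theta,g;f)-\sum_{L<K}a_L(\theta;f)u^L\Big|\le\|f\|_\infty\,C^{K+1}K!\;\theta^{1-2n}(u\theta^{-\alpha})^K.\tag{23}$$
For complex $f$ we have split $f$ into four nonnegative parts.

We now rotate the mass and the coupling in opposite directions. Along the curve $(z\theta,g/z)$, the effective coupling $u\theta^{-\alpha}$ is divided by $\zeta=z^{1+\alpha}$. The curve stays in $\Omega$ for $|z|\ge1$ and $|\arg z|<\vartheta_0$. This covers the sector
$$\Sigma=\{|\zeta|>1,\ |\arg\zeta|<\beta\},\qquad\beta=(1+\alpha)\vartheta_0 .$$
Since $3/2\le\alpha\le2$, we have $\pi/2<\beta<\pi$.

Let $\Psi$ and $\Psi'$ be two subsequential limits. As a function of $\zeta$, the difference $z^{2n-1}(\Psi-\Psi')(z\theta,g/z;f)$ is bounded on $\Sigma$. By (23) it satisfies the hypotheses of Lemma 8 (Appendix B) with all coefficients zero, so it vanishes. Letting $z\to1$ shows that $\Psi=\Psi'$ at every real point of $\Omega$. By Proposition 6, the limit $\Phi(\theta,u;f)$ exists at those points.

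### C. The whole critical region

Fix the sequence (3), and let $(\theta,h)$ be complex. On a given $M$-lattice, the probability that the open cluster is a given finite subgraph has the form $p^i(1-p)^j$, with $i+j\le2D|\mathcal C|$.

Put $\rho=|p|+|1-p|$ and $\tilde p=|p|/\rho$. Locally uniformly in $\theta$, for large $N$,
$$\rho^{2D}\le e^{c_2(\operatorname{Im}\theta)^2/N^2},\qquad b\tilde p=1-\frac{\operatorname{Re}\theta+o(1)}N,$$
where $c_2=c_2(D)$. With $s=|\mathcal C|/N^2$, the series defining $\Phi_{N,M}$ is bounded absolutely by
$$C\|f\|_\infty\,N\;\mathbb E_{\tilde p}\Big[\mathbf 1_{s<\infty}\,s^n\,e^{(c_2(\operatorname{Im}\theta)^2-\operatorname{Re}h)s}\Big].$$

This expression is locally bounded, uniformly for large $N$, on the connected open set
$$\mathcal D=\big\{(\theta,h):\ c_2(\operatorname{Im}\theta)^2-\operatorname{Re}h<c_1\max(\operatorname{Re}\theta,0)^2\big\}.$$
Indeed, near a point where the exponent is negative, the integrand is at most $C(1-e^{-s})$ and the second part of Lemma 4 applies. At every other point $\operatorname{Re}\theta>0$, and the first part applies.

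The functions $\Phi_{N,M}$ therefore have holomorphic subsequential limits on $\mathcal D$. By definition,
$$\partial_h^j\Phi_{N,M}(\theta,0;f)=\big(-(b-1)/b\big)^j\,\Phi_{N,M}(\theta,0;f\otimes1^{\otimes j}).$$
By Sec. V B the right side converges for all $j$ once $\theta$ is real and large, since $c_0$ does not depend on $n$. The identity theorem shows that all subsequential limits agree on $\mathcal D$, and that they depend on the sequence only through $u$.

This proves (c) and the existence of the limit in (a). Inequality (4) follows from Theorem 1 and Proposition 3. The bounds on $a_L(1;1)$ were proved in Sec. III D.

It remains to prove (b). Replacing $N$ by $zN$ in the definitions gives
$$\Phi\big(z\theta,z^\alpha u;f(\sqrt z\,\cdot)\big)=z^{1-2n}\,\Phi(\theta,u;f)\qquad(z>0).\tag{24}$$
By (8) and (24) we may take $\theta=1$. Let $g_1=c_0/2$, and let $u_1$ be the corresponding value of $u$. For admissible $f$, consider
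$$z^{2n-1}\,\Psi_N\big(z,\ g_1/z;\ f(\sqrt z\,\cdot)\big).$$
This is holomorphic in $\zeta\in\Sigma$. The rotated test functions are uniformly bounded, because $|\arg\sqrt z|<\pi/8$. Proposition 7 therefore bounds it, for large $N$ on each compact set, by a single constant.

For real $\zeta>1$ it converges to $\Phi(1,u_1/\zeta;f)$, by Proposition 6 and (24). By Vitali's theorem, this function of $\zeta$ has a bounded holomorphic extension to $\Sigma$. Inequality (4), applied to the nonnegative parts of $f$, supplies the remainder bounds on the real axis. Lemma 8 now gives (5) with $u_0=u_1/\zeta_0$. This completes the proof of Theorem 2. ∎

## VI. Conclusions

For bond percolation below the Bethe threshold, the fat-diagram expansion is a sequence of two-sided bounds, valid for every $M$ and every $D\ge2$. In two and three dimensions its small parameter is the Ginzburg parameter $M^{-1}\tau^{-(6-D)/2}$, and multiple occupancy disappears from the scaling limit at every order. For the susceptibilities and other admissible observables, the limiting Feynman series loses no information: Borel summation and analytic continuation recover the scaling functions.

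Two extensions require new ideas. For $D\ge4$ the continuum bubble diverges, so a mass renormalization is needed. For spin models, Lemma 2 still applies, but the sign rule of Lemma 1 must be replaced by another estimate of the remainder.

## Appendix A: Non-backtracking walks

The following computation is standard [1, 14]. Index a directed edge by its tail and its direction. For unit lattice vectors $\mu,\nu$, the Fourier transform of $P$ is
$$\hat P_{\mu\nu}(k)=b^{-1}(1-\mathbf 1_{\mu=-\nu})\,e^{ik\cdot\nu}.$$
The matrix $\mathbf 1_{\mu=-\nu}e^{ik\cdot\nu}$ squares to the identity, and the remaining part of $\hat P$ has rank one. With $bp=1-\tau$, the rank-one inversion formula gives
$$(1-p^2)\,\hat{\mathcal G}_{\mu\nu}(k)=\mathbf 1_{\mu=\nu}-p\,\mathbf 1_{\mu=-\nu}e^{ik\cdot\nu}+\frac{p\,(1-pe^{-ik\cdot\mu})(e^{ik\cdot\nu}-p)}{(1-p)\tau+2p\sum_{i=1}^D(1-\cos k_i)}.\tag{A1}$$
The denominator is comparable to $\tau+|k|^2$. Uniformly for $0<\tau\le1$ and $k\in[-\pi,\pi]^D$, it follows that
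$$\hat{\mathcal G}_{\mu\nu}(k)=\frac1{b+1}\,\frac1{\tau+|k|^2/(b-1)}+O\big((\tau+|k|^2)^{-1/2}\big).\tag{A2}$$
The weighted sum of walks with first direction $\nu$ and last direction $\mu$ has Fourier transform $pe^{ik\cdot\mu}\hat{\mathcal G}_{\mu\nu}(k)$.

We also use
$$\sum_{e'}P^j(e',e)^2\le\max_{e'}P^j(e',e)\le C(1+j)^{-D/2}.\tag{A3}$$
To see this, condition on the coordinate axes of the successive steps. They form an irreducible finite Markov chain. Outside an event of exponentially small probability, each axis therefore has at least $cj$ maximal runs. Given the axes, the signs of all runs except the first are independent and symmetric. A sum of $m$ nonzero integers with independent symmetric signs has atoms of size at most $Cm^{-1/2}$ [15]. Applying this to each coordinate proves (A3).

## Appendix B: A form of Watson's theorem

The following variant needs remainder estimates only on the real axis. Results of this kind are known [16], and we include a proof.

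**Lemma 8.** *Let $\pi/2<\beta<\pi$ and $\zeta_0=2/\sin\beta$. Let $\mathcal H$ be bounded and holomorphic on $\{|\zeta|>1,\ |\arg\zeta|<\beta\}$. Suppose that, for all real $\zeta>1$ and all $K\ge0$,*
$$\Big|\mathcal H(\zeta)-\sum_{L<K}a_L\zeta^{-L}\Big|\le C^{K+1}K!\,\zeta^{-K}.$$
*Then $\mathcal B(t)=\sum_La_Lt^L/L!$ continues analytically to a sector around the positive axis, in which $e^{-\zeta_0t}\mathcal B(t)$ is bounded, and*
$$\mathcal H(\zeta)=\zeta\int_0^\infty e^{-\zeta t}\mathcal B(t)\,dt\qquad(\zeta>\zeta_0).$$

*Proof.* The function $(\zeta-\zeta_0)\mathcal H(\zeta)/\zeta$ is bounded and holomorphic for $|\arg(\zeta-\zeta_0)|<\beta$. By the analytic representation theorem [17, Theorem 2.6.1], this implies that $\mathcal H(\zeta)/\zeta$ is the Laplace transform of a function $\mathcal B_1$ holomorphic for $|\arg t|<\beta-\pi/2$, with $e^{-\zeta_0t}\mathcal B_1(t)$ bounded in every smaller sector. We must show that $\mathcal B_1=\mathcal B$ for small $t>0$.

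The hypothesis gives $|a_L|\le C^{L+1}L!$. Put $t_0=1/(2C)$. For all $t\ge0$, the function $\mathcal B\mathbf 1_{[0,t_0]}$ differs from $\sum_{L<K}a_Lt^L/L!$ by at most $2C(t/t_0)^K$. Take Laplace transforms and choose $K$ to be a small multiple of $\zeta$. This shows that $R=\mathcal B_1-\mathcal B\mathbf 1_{[0,t_0]}$ has Laplace transform $\tilde R(\zeta)=O(e^{-c\zeta})$ as $\zeta\to+\infty$, for some $c>0$.

For $0<s<c$ and large $\zeta$,
$$\int_0^\infty\big(1-\exp(-e^{\zeta(s-t)})\big)R(t)\,dt=\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}\,e^{j\zeta s}\,\tilde R(j\zeta).$$
As $\zeta\to\infty$, the left side tends to $\int_0^sR(t)\,dt$ and the right side tends to zero. Hence $R$ vanishes near $0$. ∎
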